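# Sharp Generalization Rates of GCNs for Adversarially Robust Node Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust generalization in node classification is controlled by the adversarial Transductive Rademacher Complexity (TRC). Wen, Li, Gong and Chen (2025) stated a bound on this quantity for Graph Convolutional Networks (GCNs) with entrywise $\ell_p$-bounded weights under $\ell_r$ feature attacks. We determine its worst-case rate, up to logarithmic factors, for every $p\in[1,2]$ and $r\in[2,\infty]$. With effective sample size $N$, the rate is $N^{-\min\{1/2,\,1/p-1/4\}}$ under $\ell_2$ attacks and $N^{-\min\{1/2,\,(4-p)/(p(6-p))\}}$ under $\ell_\infty$ attacks. The square-root rate therefore holds exactly when $p\le 4/3$ and $p\le 4-2\sqrt2$, respectively. Our upper bound holds for all $r\ge1$ and allows simultaneous topology attacks. It does not depend on the widths, and for nonnegative filters it has no explicit depth factor. Our lower bound also shows that the earlier bound is false in general.

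## 1 INTRODUCTION

A GCN predicts the label of a node from the features in its neighborhood, and an attacker may perturb all of them. The number of labels needed for robust training error to predict robust test error is governed by the TRC of the worst-case margins.

For an $L$-layer GCN with filter $g(A)$, weight norms at most $\omega$, and $m$ labeled nodes out of $n$, Theorem 4.1 of Wen et al. (2025) states that

$$
\mathfrak R_{m,n}(\widetilde{\mathcal F})\le \sqrt{2/N}\,\big(\sqrt{2L\log 2}+1\big)\,\|g(A)\|_\infty^L\,\omega^L\big(B_{p^*}\|X\|_{2,p^*}+\varepsilon s\big). \tag{1}
$$

Here $N=m(n-m)/n$, $\varepsilon$ is the attack radius, and $s$ is a norm conversion factor. The factor $B_{p^*}$ is a constant for $p>1$ and equals $\sqrt{2\log(2d)}$ for $p=1$, where $d$ is the feature dimension.

This statement leaves the rate undetermined. For features of unit $\ell_{p^*}$ norm we have $\|X\|_{2,p^*}\ge\sqrt{n/d}$, so in fixed dimension the right side does not vanish as the sample grows. Moreover, its proof keeps one perturbed feature matrix fixed while peeling layers, although the worst perturbation depends on the network and on the target node. We show that this dependence changes the exponent of $N$. Our contributions are as follows.

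- We bound the TRC of the exact robust margin at a rate $N^{-\alpha(p,r)}$, on every graph and at every width. For nonnegative filters the factor $\sqrt L$ disappears, and $\|g(A)\|_\infty^L$ improves to $\|g(A)^L\|_\infty$. The features enter only through their largest row norm.
- We prove that $\alpha(p,r)$ is optimal for all $r\ge2$. This identifies the norm constraints that give a square-root rate, and it gives counterexamples to (1).
- We cover arbitrary topology attacks at the same rate. Wen et al. left such attacks as an open direction.

## 2 RELATED WORK

**Adversarial Rademacher complexity.** Yin et al. (2019) and Awasthi et al. (2020) treat linear and one-hidden-layer models. For deep networks, the bounds of Mustafa et al. (2022) and Xiao et al. (2026) grow polynomially with the dimension and the width, respectively. The closest upper bound is that of Xiao et al. (2024), who use covers valid for all perturbations at once, as we do. It concerns feedforward networks with $p=1$. On our class it has a factor $L^{3/2}$ and, under $\ell_\infty$ attacks, a term $\varepsilon\sqrt d$. We remove both, although their bound can exploit additional spectral constraints and ours does not.

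**Generalization of GCNs.** Esser et al. (2021) and Tang & Liu (2023) give transductive bounds without an attacker. Sun & Lin (2024) and Liang et al. (2026) study robust PAC-Bayesian bounds for classifying independently sampled graphs, which is a different sampling model. Without graphs or attackers, Golowich et al. (2018) and Sellke (2023) reduce the dependence on depth.

**Origins of the techniques.** Shortening a network at an almost rank-one layer is an idea of Golowich et al. (2018). We use an area inequality to make the error exponentially small. Our width reduction combines layer balancing (Neyshabur et al., 2015) with Maurey's sampling method (Pisier, 1981). Our main entropy estimate uses multilevel sampling (Giles, 2008). The lower bound adapts the protocol in which a prover supplies one row of a table (Chakrabarti et al., 2009; Aaronson & Wigderson, 2009). Encoding clauses by ReLUs is familiar from hardness proofs for verification (Katz et al., 2017).

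## 3 NOTATIONS AND PRELIMINARIES

**Notations.** A star denotes the Hölder conjugate, and $\phi$ is the ReLU. For weight matrices, $\|W\|_p$ is the entrywise norm. For filters, $\|G\|_\infty$ is the largest absolute row sum and $|G|$ is the entrywise absolute value. The feature matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$, and $\|X\|_{2,p^*}$ is the $\ell_{p^*}$ norm of its Euclidean column norms. Set

$$
N=\frac{m(n-m)}n,\qquad s=d^{\max\{0,\,1/r^*-1/p\}},\qquad 
R=\begin{cases}\max_i\|x_i\|_{p^*},&p>1,\\ \sqrt{2\log(2d)}\,\max_i\|x_i\|_\infty,&p=1.\end{cases}
$$

**Preliminaries.** For $L\ge2$ and a sequence $\mathbf G=(G_1,\dots,G_L)$ of $n\times n$ filters, a GCN computes

$$
H^{(0)}=X,\qquad H^{(l)}=\phi(G_lH^{(l-1)}W^{(l)}),\qquad f(\mathbf G,X)=G_LH^{(L-1)}W^{(L)}\in\mathbb R^n .
$$

The class $\mathcal F$ consists of all such networks, of any widths, with $\|W^{(l)}\|_p\le\omega$ for every $l$. Our results also hold if $\phi$ is applied to the output. Wen et al. additionally require $\|W^{(l)}\|_2\le\omega$. This is automatic for $p\le2$, and for $p>2$ their class equals the class for $p=2$. We therefore take $p\in[1,2]$.

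Each node $i$ has a label $y_i\in\{\pm1\}$ and a nonempty set $\mathcal T_i$ of filter sequences available to the attacker. Its robust margin is

$$
\widetilde f_i=\inf_{\mathbf G\in\mathcal T_i}\ \min_{\widetilde X:\ \max_j\|\widetilde x_j-x_j\|_r\le\varepsilon}\ y_if(\mathbf G,\widetilde X)_i .
$$

Let $\widetilde{\mathcal F}=\{\widetilde f:f\in\mathcal F\}$ and

$$
\kappa=\max_i\sup_{\mathbf G\in\mathcal T_i}\big\||G_L|\cdots|G_1|\big\|_\infty .
$$

The setting of (1) is $\mathcal T_i=\{(g(A),\dots,g(A))\}$.

**Definition 3.1** (El-Yaniv & Pechyony, 2009). Let $\sigma_1,\dots,\sigma_n$ be independent, equal to each of $\pm1$ with probability $N/n$, and zero otherwise. The TRC of $V\subseteq\mathbb R^n$ is $\mathfrak R_{m,n}(V)=N^{-1}\,\mathbb E\sup_{v\in V}\sigma\cdot v$.

## 4 MAIN RESULTS

Define

$$
\rho=\min\{\max\{r,2\},p^*\},\qquad \nu=\frac2p+\frac1\rho-1,\qquad \mu=1+\frac2{\min\{\rho,4-p\}},\qquad \alpha(p,r)=\min\Big\{\frac12,\frac\nu\mu\Big\}.
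$$

### 4.1 GENERAL ANALYSIS: UPPER BOUND

**Theorem 4.1.** *Let $p\in[1,2]$ and $r\in[1,\infty]$. There is a constant $C=C(p,r)$ such that, whenever all admissible filters are entrywise nonnegative,*

$$
\mathfrak R_{m,n}(\widetilde{\mathcal F})\le C\log^C(2n)\;\kappa\,\omega^L\,(R+\varepsilon s)\,N^{-\alpha(p,r)} .
$$

*For signed filters the same bound holds with an additional factor $L^{3/2}$.*

The proof is in Appendix B, with the entropy estimates in Appendix C.

**Remark 4.2.** For $p=1$ we have $\alpha=1/2$ and $s=1$ for every $r$. Thus $\ell_1$ regularization of all layers gives a square-root rate under every $\ell_r$ attack, with no dimension factor on $\varepsilon$. Taking identity filters gives the corresponding statement for feedforward networks.

### 4.2 GENERAL ANALYSIS: LOWER BOUND

**Theorem 4.3.** *Let $p\in[1,2]$ and $r\in[2,\infty]$. There is a constant $C=C(p,r)$ with the following property. For all $m,n$ with $N\ge C$ and all $\varepsilon,\omega>0$, there is a connected simple graph on $n$ nodes, with labels and with features in some dimension $d$, such that*

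$$
\mathfrak R_{m,n}(\widetilde{\mathcal F})\ge \frac{\omega^2(R+\varepsilon s)\,N^{-\alpha(p,r)}}{C\log^CN}
$$

*for $L=2$, the random-walk filter $D^{-1}A$, and no topology attack. If $r\ge4-p$, the features also satisfy $\|X\|_{2,p^*}\le C\varepsilon s\log^CN$.*

The proof is in Appendix D.

**Remark 4.4.** Since $\kappa=1$ in Theorem 4.3, the exponent in Theorem 4.1 is optimal for every $r\ge2$. It has three regimes.

| Attack norm | $\alpha(p,r)$ is the minimum of $1/2$ and |
|---|---|
| $2\le r\le4-p$ | $(2/p+1/r-1)/(1+2/r)$ |
| $4-p\le r\le p^*$ | $(2/p+1/r-1)(4-p)/(6-p)$ |
| $p^*\le r\le\infty$ | $(4-p)/(p(6-p))$ |

In particular, $\alpha(p,2)=1/2$ exactly when $p\le4/3$, and $\alpha(p,\infty)=1/2$ exactly when $p\le4-2\sqrt2\approx1.17$.

**Remark 4.5.** For $r\ge4-p$, the right side of (1) on these graphs is at most $\omega^2\varepsilon sN^{-1/2}$ times a power of $\log N$. Hence (1) fails for large $N$ whenever $r\ge 4-p$ and $\alpha(p,r)<1/2$. This includes $\ell_\infty$ attacks with any $p\in(4-2\sqrt2,2]$.

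## 5 GENERALIZATION GAP UNDER FEATURE AND TOPOLOGY ATTACKS

Let $\ell:\mathbb R\to[0,1]$ be nonincreasing and $L_\ell$-Lipschitz, so that the worst-case loss at node $i$ is $\ell(\widetilde f_i)$. Choose $m$ training nodes uniformly at random. Let $\mathrm{Gen}(f)$ be the average worst-case loss on the other nodes minus that on the training nodes.

**Proposition 5.1.** *For nonnegative filters, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\mathrm{Gen}(f)\le CL_\ell\log^C(2n)\,\kappa\,\omega^L(R+\varepsilon s)N^{-\alpha(p,r)}+C\sqrt{\log(e/\delta)/N}.
$$

*Proof.* Corollary 1 of El-Yaniv & Pechyony (2009) bounds the gap, with this probability, by $\mathfrak R_{m,n}(\ell\circ\widetilde{\mathcal F})+C\sqrt{\log(e/\delta)/N}$. Apply the contraction inequality conditionally on the support of $\sigma$, and then Theorem 4.1. ∎

**Remark 5.2.** For the random-walk filter, $\kappa\le1$ however many edges the attacker changes, even with different changes in different layers. For a fixed graph and $g(A)=D^{-1/2}AD^{-1/2}$, we have $g(A)^L=D^{1/2}(D^{-1}A)^LD^{-1/2}$. So $\kappa\le\sqrt{D_{\max}/D_{\min}}$ at every depth, whereas $\|g(A)\|_\infty^L$ can grow exponentially.

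## 6 CONCLUSION

We determined the worst-case exponent of the adversarial TRC of $\ell_p$-bounded GCNs for all attacks with $r\ge2$. Depth and topology attacks do not worsen this exponent. The choice of weight norm does, and the square-root rate is lost beyond a threshold that depends on the attack.

# A NOTATION AND AUXILIARY RESULTS

Constants $C$ depend only on $p,r$ and may change between occurrences. In Appendices B and C, $a\lesssim b$ means $a\le Cb\log^C(2n)$. In Appendix D, it means $a\le Cb\log^CN$.

A set has *entropy $\lesssim E$ at scale $\gamma$* if it can be partitioned into groups of diameter $\lesssim\gamma$, with the logarithm of the number of groups $\lesssim E$. Sets of functions carry the supremum norm. We write $\mathbb B_t$ for a unit $\ell_t$ ball, $\operatorname{rad}(U)=\sup_{u\in U}\|u\|_2$, and $\mathrm w(U)=\mathbb E\sup_{u\in U}g\cdot u$ for a standard Gaussian vector $g$.

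We use symmetrization, Bernstein's inequality, Massart's lemma and the Sudakov–Fernique comparison in their standard forms. We also use the following published results.

**(F1)** *Dual Sudakov inequality* (Ledoux & Talagrand, 1991). For any seminorm, $\mathbb B_2$ has a $\gamma$-cover of log-size at most $C(\mathbb E\|g\|/\gamma)^2$.

**(F2)** *Chevet's inequality* (ibid.). For a standard Gaussian matrix $\Xi$ and compact symmetric sets $U,V$,
$$\mathbb E\sup_{u\in U,v\in V}u\cdot\Xi v\le \mathrm w(U)\operatorname{rad}(V)+\mathrm w(V)\operatorname{rad}(U).$$

**(F3)** (Zhang, 2002). Let $2\le t<\infty$ and $\|x_i\|_t\le b$ for $i\le n$. Then $\{(x_i\cdot u)_{i\le n}:\|u\|_{t^*}\le a\}$ has an $\eta$-cover in $\ell_\infty$ of log-size at most $C(t-1)(ab/\eta)^2\log(2n(1+ab/\eta))$.

**(F4)** *Matrix Chernoff bound* (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $k\times k$ matrices with $\|Y_b\|_{\rm op}\le a$, we have $\mathbb E\|\sum_bY_b\|_{\rm op}\le2\|\sum_b\mathbb EY_b\|_{\rm op}+a\log k$.

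**(F5)** (Spielman, 1996). There is $\Delta\in(0,1)$ such that for every $K$ some encoding $E:\{\pm1\}^K\to\{\pm1\}^{K'}$, with $K'\le CK$, has relative distance at least $\Delta$ and circuit size at most $CK$. By prepending the message and padding, we may assume that $E(t)$ begins with $t$ and that $K'$ is a power of two.

**(F6)** *Quasilinear assignment testers* (Dinur, 2007, building on Ben-Sasson & Sudan, 2008). Take a satisfiable Boolean circuit of size $M\ge2$, counting inputs. There is a CNF formula in its inputs and auxiliary variables, with clause width at most $C$ and at most $CM\log^CM$ clauses and variables, such that:

- every accepted input extends to a satisfying assignment;
- if an assignment violates at most a fraction $\eta$ of the clauses, its input part is within relative Hamming distance $C\eta$ of an accepted input.

Dinur states this for constant-size constraints, each of which can be written as a constant-size CNF.

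**Lemma A.1.** *Let $U\subset\mathbb R^J$ and $V\subset\mathbb R^t$ be compact and symmetric, and let $w$ be the right side of (F2). In the seminorm $\sup_{u\in U,v\in V}u\cdot Wv$, the set $\{W\in\mathbb R^{J\times t}:\|W\|_p\le1\}$ has a $\gamma$-cover of log-size at most*

$$
C\min\big\{Jt\log(2+w/\gamma),\ (1+(w/\gamma)^p)\log(2Jt+1)\big\}.
$$

*Proof.* The seminorm is at most $Cw\|W\|_2$, so the first bound is the volumetric one.

For the second, let $M=\lceil(w/\gamma)^p\rceil$ and round each entry toward zero to a multiple of $M^{-1/p}$. The integer multipliers have total absolute value at most $M$, so there are at most $(2Jt+1)^M$ outcomes. The remainder has entries of size at most $M^{-1/p}$ and $p$-norm at most one. Its Frobenius norm is therefore at most $M^{1/2-1/p}$. By (F1) and (F2), the remainders have a $\gamma$-cover of log-size $CM^{1-2/p}(w/\gamma)^2\le CM$. ∎

# B PROOF OF THEOREM 4.1 [UPPER BOUND]

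By homogeneity, assume $\omega=1$ and $R+\varepsilon s=1$. All perturbed features then lie in $\mathbb B_{p^*}$.

Call $\mathbf G$ *normalized* if $\|G_l\|_\infty\le1$ for all $l$. For any $\mathbf G$, put

$$
v_0=\mathbf 1,\qquad v_l=|G_l|v_{l-1},\qquad \bar G_l=\operatorname{diag}(v_l)^{+}G_l\operatorname{diag}(v_{l-1}),
$$

where $+$ denotes the pseudoinverse. Then $\bar{\mathbf G}$ is normalized and $G_l\operatorname{diag}(v_{l-1})=\operatorname{diag}(v_l)\bar G_l$. Positive homogeneity gives $f(\mathbf G,\cdot)=\operatorname{diag}(v_L)f(\bar{\mathbf G},\cdot)$.

For normalized $\mathbf G$, a node $i$ and $y=\pm1$, define

$$
\Gamma_f(\mathbf G,i,y)=\min_{\widetilde X}\,yf(\mathbf G,\widetilde X)_i .
$$

In the nonnegative case, restrict this function to nonnegative $\mathbf G$. Then

$$
\|\widetilde f-\widetilde f'\|_\infty\le\kappa\|\Gamma_f-\Gamma_{f'}\|_\infty. \tag{2}
$$

An output ReLU replaces $\Gamma_f$ by $y\phi(y\Gamma_f)$, so (2) covers that case too.

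Hölder's inequality gives

$$
\|hW\|_{p^*}\le\|hW\|_2\le\|hW\|_p\le\|h\|_{p^*}\|W\|_p. \tag{3}
$$

Thus a layer with a normalized filter is 1-Lipschitz from the largest $\ell_{p^*}$ row norm to the largest $\ell_p$ row norm. In particular, hidden rows lie in $\mathbb B_p$ and $|\Gamma_f|\le1$.

**Lemma B.1** (Depth reduction). *For nonnegative filters, $l\ge1$ and $L\ge l+2$, each $f$ has a counterpart $f'$ of depth $l+1$, with weight norms at most one, such that*

$$
\big|\Gamma_f(\mathbf G,i,y)-\Gamma_{f'}\big((G_1,\dots,G_l,G_L\cdots G_{l+1}),i,y\big)\big|\le2^{(3-l)/2}.
$$

*Proof.* Write $|h\wedge h'|$ for the area of the parallelogram spanned by $h,h'$. Let $h,h'\ge0$, and write $h'=th+k$ with $t\ge0$ and $k\perp h$. If $\|W\|_2\le1$, then

$$
|\phi(hW)\wedge\phi(h'W)|=\big|\phi(hW)\wedge\big(\phi(h'W)-\phi(thW)\big)\big|\le\|hW\|_2\|kW\|_2\le\tfrac12|h\wedge h'|.
$$

The last step uses $\|hW\|_2^2/\|h\|_2^2+\|kW\|_2^2/\|k\|_2^2\le1$, and is trivial if $h$ or $k$ vanishes.

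Let $S_0=\mathbb B_{p^*}$ and $S_j=\operatorname{conv}\phi(S_{j-1}W^{(j)})$. Each $S_j$ contains zero, so by induction it contains every possible row of $H^{(j)}$. Taking convex hulls does not increase the largest area, by bilinearity. Hence $|h\wedge h'|\le2^{1-l}$ on $S_l$.

If $S_l=\{0\}$, take $f'=0$. Otherwise let $v$ be a longest vector in $S_l$, and put $e=v/\|v\|_2$. For $h\in S_l$,

$$
\operatorname{dist}(h,\mathbb Re)^2\le\|v\|_2\operatorname{dist}(h,\mathbb Re)=|h\wedge v|\le2^{1-l}.
$$

So $H^{(l)}$ is rowwise within $2^{(1-l)/2}$ of $ze$, where $z=H^{(l)}e^\top\ge0$.

The remaining layers map $ze$ to $c\,G_L\cdots G_{l+1}z$, where $c=\phi(\cdots\phi(eW^{(l+1)})\cdots)W^{(L)}$. By (3), $|c|\le\|e\|_{p^*}$, so some $w\in\mathbb B_p$ has $e\cdot w=c$. Keep the first $l$ layers and use $w$ as the last one. Both networks are within $2^{(1-l)/2}$ of $c\,G_L\cdots G_{l+1}z$, for every perturbation. ∎

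Fix an integer $1\le K\le n$. Here and in Appendix C, put

$$
\tau=K^{-1/p},\qquad\gamma=K^{-\nu},\qquad q=r^*,\qquad\mathcal A=\{a\in\mathbb R^K:|a_k|\le k^{-1/p}\text{ for all }k\}.
$$

Note that $1/p\le\nu\le3/2$ and $p\le\rho^*\le2$.

**Lemma B.2** (Width reduction). *Each $f$ has a counterpart $f'\in\mathcal F$ with hidden widths $K$ and $\|\Gamma_f-\Gamma_{f'}\|_\infty\lesssim L\gamma$. In $f'$, column $k$ of $W^{(1)}$ and row $k$ of $W^{(2)}$ have $p$-norm at most $k^{-1/p}$.*

*Proof.* Process the hidden layers from last to first. In layer $l$, delete the neurons whose incoming or outgoing weights vanish. Rescale each remaining neuron so that its incoming column is $b_ku_k$ and its outgoing row is $b_kv_k$, with $\|u_k\|_p=\|v_k\|_p=1$. By Cauchy–Schwarz, $\sum_kb_k^p\le1$.

Call a neuron small if $b_k<\tau$, and let $\beta$ be the sum of $b_k^2$ over small neurons. Replace the small neurons by $M=\lfloor\beta/\tau^2\rfloor$ independent draws from them, with probabilities $b_k^2/\beta$. Give each drawn neuron scale $\tau$. Since

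$$
M\tau^p\le\beta\tau^{p-2}\le\sum_{\rm small}b_k^p,
$$

the norm constraints still hold. All scales are now at least $\tau$, so at most $K$ neurons remain.

The aggregated inputs to this layer lie in a set $S\subseteq\mathbb B_{p^*}$. For $l\ge2$ take $S=\mathbb B_2$, and for $l=1$ take $S=\operatorname{conv}\{\pm x_i\}+\varepsilon s\,\mathbb B_\rho$. By symmetrization and comparison of signs with Gaussians, the expected uniform $\ell_2$ change of $h\mapsto\phi(hW^{(l)})W^{(l+1)}$ on $S$ is at most

$$
\tau^2+C\tau^2\,\mathbb E\sup_{h\in S,\,a\in\mathbb B_2}\sum_{j\le M}g_j\,\phi(h\cdot u_j)(a\cdot v_j),
$$

where $j$ indexes the draws. Both factors after $g_j$ are bounded by one. Conditionally on the draws, Sudakov–Fernique therefore bounds the expectation by

$$
\sqrt2\,\mathbb E\sup_{h\in S}\sum_jg_j\,h\cdot u_j+\sqrt2\,\mathbb E\Big\|\sum_jg_jv_j\Big\|_2\le C\big(\sqrt{M\log(2n)}+M^{1/\rho^*}\big).
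$$

Here we used $\mathbb E\|\sum_jg_ju_j\|_t^t\le\sum_i(\sum_ju_{ji}^2)^{t/2}\le M$ for $p\le t\le2$.

Some draw thus has error $\lesssim\tau^2K^{1/\rho^*}=\gamma$. By (3), the errors of the layers add. The first hidden layer is processed last, so it stays balanced. Sorting it and padding with zeros gives $b_k\le k^{-1/p}$. ∎

**Lemma B.3.** *The set $\{\Gamma_f:f\in\mathcal F\}$ has entropy $\lesssim L(K^{2\nu}+K^\mu)$ at scale $L\gamma$.*

*Proof.* It suffices to partition the networks produced by Lemma B.2. We take the common refinement of three partitions.

*Later layers.* Apply Lemma A.1 to each $W^{(l)}$ with $l\ge2$, taking $U$ and $V$ to be $\ell_p$ balls. Then $w\lesssim K^{1/p^*}$. The entropy at scale $\gamma$ in the $\ell_p\to\ell_{p^*}$ operator norm is therefore

$$
\lesssim K^{p-1}\gamma^{-p}=K^{1+p/\rho}\le K^\mu .
$$

By (3), changing these layers within their groups changes the output by $\lesssim L\gamma$.

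*Clean features.* Let $\|z\|_\star=\sum_kk^{-1/p}|z_k|$, whose dual ball is $\mathcal A$. The row bounds on $W^{(2)}$ make the output 1-Lipschitz in the largest $\star$-norm of a row of $\widetilde XW^{(1)}$.

Use (F3) to cover column $k$ of $XW^{(1)}$ to accuracy $\gamma k^{1/p-1}$. Take $t=p^*$ if $p>1$. If $p=1$, take $t=2+\log d$, for which $(t-1)\|x_i\|_t^2\le CR^2$. The $\star$-error of each row is at most $\gamma\sum_k1/k\lesssim\gamma$. The entropy is

$$
\lesssim\gamma^{-2}\sum_{k\le K}k^{2-4/p}\lesssim K^{2\nu}+K^{2\nu+3-4/p}=K^{2\nu}+K^{1+2/\rho}\le K^{2\nu}+K^\mu .
$$

*Perturbations.* The attacker adds to each row of $XW^{(1)}$ an arbitrary element of $Z=\varepsilon\mathbb B_rW^{(1)}$. So $\Gamma_f$ is 1-Lipschitz in $Z$ for the Hausdorff distance of $\|\cdot\|_\star$. That distance equals the uniform distance on $\mathcal A$ between the support functions $a\mapsto\varepsilon\|W^{(1)}a\|_q$. Since $\varepsilon\le1/s$, Lemma C.2 gives the required partition. ∎

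*Proof of Theorem 4.1.* Since $\mathbb E\sum_i|\sigma_i|=2N$, a set $V\subset[-\eta,\eta]^n$ has TRC at most $2\eta$. If $V$ is finite, Massart's lemma, applied conditionally on the support of $\sigma$, also gives the bound $2\eta\sqrt{\log|V|/N}$.

Let $K_0$ be the largest power of two not exceeding $\max\{1,N^{1/\mu}\}$. Choose representatives of the groups in Lemma B.3 for $K=1,2,4,\dots,K_0$. Telescope each $\widetilde f$ along its representatives, starting from zero. By (2) and the two estimates above,

$$
\frac{\mathfrak R_{m,n}(\widetilde{\mathcal F})}{\kappa}\lesssim LK_0^{-\nu}+\sum_KLK^{-\nu}\sqrt{\frac{L(K^{2\nu}+K^\mu)}N}\lesssim L^{3/2}\big(N^{-1/2}+N^{-\nu/\mu}\big).
$$

This proves the signed case. For nonnegative filters, choose $l=O(\log n)$ with $2^{(3-l)/2}\le n^{-2}\le K^{-\nu}$. By Lemma B.1, Lemma B.3 then holds with $L$ replaced by $\min\{L,l+1\}\lesssim1$. ∎

# C ENTROPY OF THE PERTURBATION SETS

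Put $\lambda=2+\log K$. For $\theta\in\mathbb B_p$ and $a\in\mathcal A$ we have $|\theta\cdot a|\le\|a\|_2\le\lambda$.

**Lemma C.1.** *Let $q<\infty$ and $\bar q=\min\{q,2\}$. Consider the functions $a\mapsto(\mathbb E|\theta\cdot a|^q)^{1/\bar q}$ on $\mathcal A$, where $\theta$ has any finitely supported law on $\mathbb B_p\subset\mathbb R^K$. They have entropy $\lesssim K^{2/p}+K^{1+2/(4-p)}$ at scale $\tau$.*

*Proof.* **Step 1: estimating an inner product from two short messages.** For $\tau/2\le\delta\le1$, let

$$
A=\delta^{-p},\qquad B=\delta^{-2p/(4-p)}+\delta^{p-2}K^{(3-4/p)_+}.
$$

Fix $\theta$ and $a$. Put $\beta_k=|\theta_k|^p+1/k$, so that $\sum_k\beta_k\le\lambda$. Independently, keep $a_k$ with probability $\pi_k=\min\{1,A/k\}$ and $\theta_k$ with probability $\pi'_k=\min\{1,B\beta_k\}$. Divide each kept entry by its probability and set the others to zero.

The inner product of the resulting vectors has mean $\theta\cdot a$. Coordinate $k$ contributes no variance if $\pi_k=\pi_k'=1$. Otherwise it contributes at most $\theta_k^2a_k^2/(\pi_k\pi_k')$, which is bounded by

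$$
\begin{cases}
\theta_k^2k^{1-2/p}/A\le\theta_k^2A^{-2/p}=\theta_k^2\delta^2,&\pi_k<1=\pi'_k,\\
\beta_k^{4/p-1}/B\le\beta_kB^{1-4/p}\le\beta_k\delta^2,&\pi'_k<1=\pi_k,\\
(\beta_k/k)^{2/p-1}/(AB)\le\beta_k^{4/p-2}/(AB),&\pi_k,\pi'_k<1.
\end{cases}
$$

We have $\sum_k\beta_k^{4/p-2}\le\lambda^2K^{(3-4/p)_+}$, by Hölder's inequality when $4/p-2<1$ and directly otherwise. So the variance is at most $3\lambda^2\delta^2$.

The expected support sizes are at most $A\lambda$ and $B\lambda$. Replace either vector by zero if its support exceeds twenty times its bound. All entries are at most $K$ in absolute value. Round them toward zero to multiples of $\delta/K^2$, which changes the inner product by at most $2\delta$. By the Markov and Chebyshev inequalities, the error is now at most $C\lambda\delta$ with probability at least $3/4$.

Take the median of $C\log(2K)$ independent repetitions, take its absolute value, and subtract the error bound. Do this for $\delta_j=2^{-j}$, $0\le j\le j_0=\lceil\log_2(1/\tau)\rceil$. We obtain estimates $T_j$ of $Y=|\theta\cdot a|$, and we put $T_{-1}=0$. For each fixed $\theta,a$, outside an event of probability at most $(\tau/\lambda)^{q+1}$,

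$$
Y-C\lambda\delta_j\le T_j\le Y\qquad(-1\le j\le j_0). \tag{4}
$$

The pair $(T_j,T_{j-1})$ is a fixed function of two independently randomized messages, $U_j$ computed from $\theta$ and $V_j$ computed from $a$. Their alphabets are fixed finite sets of log-size $\lesssim B_j$ and $\lesssim A_j$, respectively, where $A_j,B_j$ are the values of $A,B$ at $\delta_j$.

**Step 2: the partition.** For $y\in\{\tau,2\tau,4\tau,\dots\}\cap[0,\lambda]$, define

$$
\psi_y(t)=y^{1-q}\big(\min\{\max\{t,y\},2y\}^q-y^q\big).
$$

Each $\psi_y$ is $C$-Lipschitz and vanishes for $t\le y$. Also $\sum_yy^{q-1}\psi_y(Y)=(Y^q-\tau^q)_+$.

Let $D_{j,y}(U_j,V_j)$ be $\psi_y(T_j)-\psi_y(T_{j-1})$ clipped to $[-C\lambda\delta_j,C\lambda\delta_j]$. Choose $C$ so that no clipping occurs under (4).

Fix a law of $\theta$ and draw $n_j$ independent copies of $U_j$. By Bernstein's inequality and a union bound, some $n_j\lesssim A_j\delta_j^2/\tau^2$, independent of the law, admits a sample whose empirical means satisfy

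$$
\big|\widehat{\mathbb E}D_{j,y}(U_j,v)-\mathbb ED_{j,y}(U_j,v)\big|\le\tau\sqrt{\Pr\big(D_{j,y}(U_j,v)\ne0\big)}+\tau^2/\delta_j \tag{5}
$$

for all $y$ and all messages $v$. Choose such samples for each law, and group together the laws with identical samples. The log-number of groups is

$$
\lesssim\sum_jn_jB_j\lesssim\tau^{-2}\sum_j\Big(\delta_j^{2-p-2p/(4-p)}+K^{(3-4/p)_+}\Big)\lesssim K^{2/p}+K^{1+2/(4-p)}+K^{1+2/p^*}.
$$

The last term is at most the second, because $4-p\le p^*$.

**Step 3: the diameter.** Fix $a$ and two laws in one group, with expectations $\mathbb E$ and $\mathbb E'$. Put

$$
\eta^q=\max\{\mathbb EY^q,\mathbb E'Y^q,\tau^q\},\qquad t_y=\min\{1,(\eta/y)^q\}\ge(\tau/\lambda)^q .
$$

Under either law, $\Pr(Y>y)\le t_y$, and (4) fails with probability at most $\tau t_y$. Under (4), $D_{j,y}$ vanishes unless $Y>y$, and $\sum_jD_{j,y}=\psi_y(T_{j_0})$. Under either law, therefore,

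$$
\Pr(D_{j,y}\ne0)\le2t_y,\qquad\Big|\mathbb E\psi_y(Y)-\sum_j\mathbb ED_{j,y}\Big|\lesssim\tau t_y .
$$

Average (5) over $v=V_j$, whose distribution depends only on $a$, and use Jensen's inequality. Combining this with the clipping bound gives

$$
|\mathbb ED_{j,y}-\mathbb E'D_{j,y}|\lesssim\min\{\tau\sqrt{t_y}+\tau^2/\delta_j,\ \delta_jt_y\}\le2\tau\sqrt{t_y}.
$$

Summing over $j$ and $y$ yields

$$
|\mathbb EY^q-\mathbb E'Y^q|\lesssim\tau^q+\tau\max_yy^{q-1}\sqrt{t_y}\lesssim\tau\eta^{q-q/\bar q}.
$$

Indeed, the maximum is at most $\eta^{q-1}$ if $q\le2$, and at most $\eta^{q/2}\lambda^{q/2-1}$ if $q>2$.

If both moments are at most $\tau^q$, their $\bar q$-th roots are at most $\tau$. Otherwise, apply $u^{1/\bar q}-u'^{1/\bar q}\le(u-u')u^{1/\bar q-1}$ with $u=\eta^q$ the larger moment. In both cases the roots differ by $\lesssim\tau$. ∎

**Lemma C.2.** *The functions $a\mapsto\|Wa\|_q/s$ on $\mathcal A$, with $W\in\mathbb R^{d\times K}$ and $\|W\|_p\le1$, have entropy $\lesssim K^{2\nu}+K^\mu$ at scale $\gamma$.*

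*Proof.* The entropy bound in Lemma C.1 is at most $K^{2\nu}+K^\mu$. Suppose $q<\infty$ and some rows $w_j$ satisfy $\sum_j\|w_j\|_p^q\le\Lambda^q$. Then

$$
\sum_j|w_j\cdot a|^q=\Lambda^q\,\mathbb E|\theta\cdot a|^q, \tag{6}
$$

where $\theta=w_j/\|w_j\|_p$ with probability $\|w_j\|_p^q/\Lambda^q$, and $\theta=0$ otherwise.

If $q\le p$, then (6) applies to all rows with $\Lambda=s$. In this case $\gamma=\tau$, so Lemma C.1 finishes the proof.

Now let $q>p$, so that $s=1$ and $\rho^*=\min\{q,2\}$. Sort the rows by decreasing $p$-norm, adding zero rows if needed. Put $J=K$ if $q\le2$, and $J=\lceil\gamma^{-p}\rceil\ge K$ if $q>2$. Call the first $J$ rows heavy and the others light. Since $\|Wa\|_q$ is 1-Lipschitz in the $q$-norm of each part, we treat the parts separately.

*Light rows.* These have $p$-norm at most $J^{-1/p}$.

- If $q\le2$, use (6) with $\Lambda=K^{1/q-1/p}$. Lemma C.1 gives diameter $\lesssim\Lambda\tau=\gamma$.
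- If $2<q<\infty$, use (6) with $\Lambda=\gamma^{1-p/q}$. The diameter is $\lesssim\Lambda\tau^{2/q}\le\gamma$, because $2/p\ge2-p/2=p\nu$ gives $\tau^2\le\gamma^p$.
- If $q=\infty$, the light part is at most $\lambda\gamma$, so one group suffices.

*Heavy rows.* Split the columns into dyadic blocks $t\le k<2t$. Apply Lemma A.1 to each block, with $U=\mathbb B_\rho\subset\mathbb R^J$ and $V$ the cube of half-side $t^{-1/p}$. This controls the error in $\ell_{\rho^*}$, hence in $\ell_q$. As $t\le J$,

$$
w\le J^{1/\rho^*}t^{1/2-1/p}+t^{1-1/p}J^{1/\rho^*-1/2}\le2J^{1/\rho^*}t^{1/2-1/p}.
$$

The entropy of the block at scale $\gamma$ is therefore

$$
\lesssim1+\min\big\{Jt,\ (J^{1/\rho^*}/\gamma)^pt^{p/2-1}\big\}\le1+J^{\frac{2-p}{4-p}}\big(J^{1/\rho^*}/\gamma\big)^{\frac{2p}{4-p}},
$$

where we bounded the minimum by the geometric mean with weights $\frac{2-p}{4-p}$ and $\frac2{4-p}$.

If $q\le2$, then $J^{1/q}/\gamma=K^{2/p}$, and the last term is $K^{1+2/(4-p)}\le K^\mu$. If $q>2$, it is at most $J^{4/(4-p)}\le CK^2=CK^\mu$. There are $O(\log 2K)$ blocks, so their errors and entropies can be added. ∎

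# D PROOF OF THEOREM 4.3 [LOWER BOUND]

The network will store a table of signs, and the graph will give many nodes an address in that table. The attacker can lower the output at such a node only by supplying the encoded row of the table, with a proof that the addressed entry is $+1$.

Let $K$ be the largest power of two with $K^\mu\le N/2$, and $B$ the largest power of two with $B\le K^{\mu-1}$. Then $B\le K$ and $N/C\le BK\le N/2\le n/8$. Write an address $(b,i)\in[B]\times[K]$ as a string $\iota\in\{\pm1\}^\ell$, where $\ell=\log_2(BK)$. There are two cases.

- **Case I:** $r\ge4-p$. Then $B\le K^{2/(4-p)}$.
- **Case II:** $2\le r<4-p$. Then $\rho=r$, $s=1$ and $B\le K^{2/r}$.

**Step 1: encoding the table.** Fix $T\in\{\pm1\}^{B\times K}$ and the code $E$ of (F5). Let $M$ have rows $M_b=\chi_b\odot E(T_b)$, where $\odot$ is the entrywise product and the $\chi_b$ are independent uniform rows of the Walsh–Hadamard matrix of order $K'$. Then $\mathbb EM_b^\top M_b=I$ and $\|M_b\|_2^2=K'$. By (F4), we can fix the $\chi_b$ so that

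$$
\|M\|_{\rm op}^2\le\Lambda K',\qquad\Lambda=2+\log K'. \tag{7}
$$

Let $H$ be the Walsh–Hadamard matrix of order $B$, with rows $H_b$.

**Step 2: a penalty that checks proofs.** Consider a circuit with inputs $\iota$, $h\in\{\pm1\}^B$ and $c\in\{\pm1\}^{K'}$. Each bit of $\iota$ is repeated $K'$ times and each bit of $h$ is repeated $K'/B$ times, so the input length is $(\ell+2)K'$. The circuit accepts when the copies agree, $h=H_b$, and $c=\chi_b\odot E(t)$ for some $t$ with $t_i=1$.

Its size is $\lesssim K$. It looks up the $O(\log K)$-bit index of $\chi_b$, computes the two Walsh rows, reads $t$ from the start of $c\odot\chi_b$, and re-encodes it.

Apply (F6), and duplicate the clause list so that it has at least $K'$ clauses. Substitute a single real variable for all copies of each bit. Let $z=(c,h,v)\in\mathbb R^{d_0}$ collect all variables other than $\iota$, where $v$ is auxiliary. Pad $v$ so that $d_0$ does not depend on $T$. Then $K'\le d_0\lesssim K$.

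With true represented by $+1$, give a clause with literal values $t_1,\dots,t_k$ the penalty

$$
\phi\Big(2-k-\sum_jt_j\Big)+\sum_j\big||t_j|-1\big| .
$$

It vanishes at satisfying Boolean assignments, and it is at least 2 if the signs violate the clause. Add these penalties, add $||t|-1|$ for each variable $t$ (counting copies), and divide by $K'$. Call the result $P(\iota,z)\ge0$.

We have $||t|-1|=|t-1|+|t+1|-|t|-1$ and $|t|=\phi(t)+\phi(-t)$. So $P$ is a signed sum of $\lesssim K$ ReLUs of linear forms in $(1,\iota,z)$, each with coefficient $\ell_1$ norm at most $C/K$. It has two properties.

**(a)** If $T_{bi}=1$, some Boolean $z=(M_b,H_b,v)$ has $P=0$.

**(b)** If $\|z\|_2^2\le d_0$ and $P\le\eta\le1/(C\ell)$, there is $c^*=\chi_b\odot E(t)$ with $t_i=1$ such that

$$
\|c-c^*\|_2^2\le C\ell\eta K',\qquad\|h-H_b\|_1\le C\ell\eta B .
$$

Property (a) is the completeness in (F6). For (b), let $\bar z$ be a sign vector of $z$. It violates at most a fraction $\eta$ of the clauses. So its circuit input differs from an accepted input in at most $C\ell\eta K'<K'$ places. The accepted input has the same address, because each address bit has $K'$ copies. This gives both bounds for $\bar z$.

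The variable penalties give $\|h-\bar h\|_1\le\eta B$ and $\|z-\bar z\|_1\le\eta K'$. Finally,

$$
\|z-\bar z\|_2^2\le2d_0-2z\cdot\bar z\le2\|z-\bar z\|_1\le2\eta K',
$$

which proves (b).

**Step 3: comparing the claimed row with the stored row.** We construct a score $\Psi$ and a number $\Lambda_1\lesssim1$ such that, whenever $\|z\|_2^2\le d_0$ and $c^*\in\{\pm1\}^{K'}$,

$$
\Psi\le\Lambda_1,\qquad\Big|\Psi-\frac{c^*\cdot M_b}{K'}\Big|\le\frac\Delta8+\Lambda_1\Big(\frac{\|c-c^*\|_2}{\sqrt{K'}}+\frac{\|h-H_b\|_1}B\Big). \tag{8}
$$

*Case I.* Let $t_k(c)=c\cdot(H^\top M)_k/K'$ for $k\in[B]$. By orthogonality and (7),

$$
\frac1B\sum_kH_{bk}t_k(c)=\frac{c\cdot M_b}{K'},\qquad\frac1B\sum_kt_k(c)^2\le\frac{\Lambda\|c\|_2^2}{K'} . \tag{9}
$$

Put $\Theta=8\Lambda/\Delta$ and

$$
\psi(t,h)=\tfrac12\big(|t+\Theta h|-|t-\Theta h|\big),\qquad\Psi=\frac1B\sum_k\psi(t_k(c),h_k).
$$

The function $\psi$ is 1-Lipschitz in $t$ and $\Theta$-Lipschitz in $h$, and $|\psi|\le|t|$. For $h=\pm1$ it equals $ht$ clipped to $[-\Theta,\Theta]$, which is within $t^2/\Theta$ of $ht$. So (9) and Cauchy–Schwarz give (8).

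*Case II.* The features will supply a further input $u$ with unperturbed value $H_b$. Put

$$
\Psi=1-\frac1{K'}\Big\|c-\frac1BuH^\top M\Big\|_1 .
$$

At $u=H_b$ the subtracted vector is $M_b$. Since $\|c^*-M_b\|_1=K'-c^*\cdot M_b$, (8) follows. By (7), changing $u$ by $\zeta\sqrt B$ in $\ell_2$ changes $\Psi$ by at most $\zeta\sqrt\Lambda$.

In both cases, choose $\eta\gtrsim1$ so small that (b) applies and makes the last term in (8) at most $\Delta/8$. Define

$$
F_T=1-\Psi+(\Lambda_1+2)P/\eta .
$$

If $T_{bi}=1$, then (a) and (8) give a Boolean $z$ with $F_T\le\Delta/8$.

If $T_{bi}=-1$, then $F_T\ge3\Delta/2$ for every $z$ with $\|z\|_2^2\le d_0$. Indeed, $P>\eta$ gives $F_T\ge3$. If $P\le\eta$, the message $t$ in (b) differs from $T_b$. Hence $c^*\cdot M_b/K'\le1-2\Delta$, and (8) applies.

Finally, choose $\zeta\in(0,1/2]$, with $\zeta\gtrsim1$ and independent of $T$, so that $F_T$ changes by at most $\Delta/2$ when $(1,\iota)$ moves by $\zeta$ in $\ell_\infty$ and $u$ moves by $\zeta\sqrt B$ in $\ell_2$. The coefficient bounds in Step 2 and the estimate in Case II allow this.

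**Step 4: the graph.** Use one feature coordinate for each entry of $(1,\iota,z)$ and, in Case II, of $u$. Then $d\lesssim K$. By homogeneity we may take $\varepsilon=d_0^{1/r}$, so that $1\le\varepsilon s\lesssim K^{1/\rho}$.

For each address, create $k_0=\lfloor n/(4BK)\rfloor$ *reader* nodes, each with one pendant *leaf*. Create $2\ell$ *hubs*, one for each value of each address bit. In Case II, add one hub for each $b$. Join every reader to the hubs matching its address. For large $N$ this uses at most $n$ nodes, and we attach the remaining nodes to one hub. The graph is connected. All labels are $+1$.

Only hubs have nonzero features. Let $d_{\rm r}\le\ell+2$ be the common degree of the readers.

- The hub for value $\pm1$ of bit $j$ has feature $d_{\rm r}(\varepsilon s/\zeta)(e_0/\ell\pm e_j)$, where $e_0$ is the coordinate of the constant input.
- In Case II, hub $b$ has feature $d_{\rm r}(\varepsilon/\zeta)B^{-1/p^*}H_b$ in the coordinates of $u$.

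Thus $R\lesssim\varepsilon s$. In Case I, also $\|X\|_{2,p^*}\le\|X\|_2\lesssim\varepsilon s$.

The network reads $z$ directly. It reads $(1,\iota)$ after multiplying by $\zeta/(\varepsilon s)$, and $u$ after multiplying by $\zeta B^{1/p^*}/\varepsilon$. The output at a leaf is then $F_T$ evaluated at the average of the features adjacent to its reader.

The attacker can shift this average by exactly the vectors in $\varepsilon\mathbb B_r$. In particular, every Boolean $z$ is attainable with the other inputs unchanged. Conversely, since $r\ge2$, every attack has $\|z\|_2^2\le d_0$. It moves $(1,\iota)$ by at most $\zeta$. In Case II it moves $u$ by at most $\zeta B^{1/p^*+1/2-1/r}\le\zeta\sqrt B$.

By Step 3, the robust margin at a leaf with address $(b,i)$ is therefore

$$
\text{at most }\Delta/8\ \text{ if }T_{bi}=1,\qquad\text{at least }\Delta\ \text{ if }T_{bi}=-1. \tag{10}
$$

An output ReLU preserves (10).

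**Step 5: the weight norms.** Write $F_T=\sum_k\pm\phi(w_k\cdot x)$ in the feature coordinates. Balancing the two layers realizes it with

$$
\omega^2=\Big(\sum_k\|w_k\|_p^{p/2}\Big)^{2/p}.
$$

For a family of $J$ neurons, this expression is at most $J^{2/p-1}\sum_k\|w_k\|_p$. The penalty and the constant term thus contribute $\lesssim K^{2/p-1}$.

In Case I, the rows of $H^\top M$ have mean squared Euclidean norm $BK'$, so their mean $p$-norm is at most $\sqrt B\,K'^{1/p}$. The $4B$ neurons of $\Psi$ contribute

$$
\lesssim B^{2/p-1}\big(\sqrt B\,K^{1/p-1}+1\big)\lesssim K^{2/p-1},
$$

because $B^{2/p-1/2}\le K^{1/p}$.

In Case II, each column of $H^\top M/B$ has Euclidean norm one. After the input scaling, its $p$-norm is at most $\zeta\sqrt B/\varepsilon\le1$. So the $O(K)$ neurons of $\Psi$ again contribute $\lesssim K^{2/p-1}$.

All tables are therefore realized with one value of $\omega$ satisfying

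$$
\omega^2(R+\varepsilon s)\lesssim K^{2/p-1+1/\rho}=K^\nu\le N^{\nu/\mu}. \tag{11}
$$

**Step 6: the complexity.** Let $\xi$ be a sum of some of the variables $\sigma_j$, with variance $V\ge1/2$. Then $\mathbb E\xi^4\le3V^2+V$, so Hölder's inequality gives $\mathbb E|\xi|\ge\sqrt V/C$.

Let $\xi_{bi}$ be the sum of $\sigma_j$ over the leaves with address $(b,i)$. Its variance is $2k_0N/n\ge1/2$. Choose $T_{bi}=-1$ exactly when $\xi_{bi}>0$. This choice is independent of $\sigma$ on all other nodes, so those nodes contribute zero in expectation. Centering (10) at $\Delta/2$ gives

$$
\mathfrak R_{m,n}(\widetilde{\mathcal F})\ge\frac{3\Delta}{8N}\sum_{b,i}\mathbb E|\xi_{bi}|\ge\frac1C .
$$

By (11) and homogeneity in $\omega$, we obtain $\mathfrak R_{m,n}(\widetilde{\mathcal F})\gtrsim\omega^2(R+\varepsilon s)N^{-\nu/\mu}$ for every $\omega$.

The class also contains the zero network and the one-neuron network $\omega^2\phi(e_0\cdot x)$. The latter has robust margin $\omega^2\varepsilon(s/\zeta-1)\ge\omega^2\varepsilon s$ on every addressed leaf, and there are at least $n/8$ such leaves. Choose between these two networks according to the sign of the sum of $\sigma_j$ over those leaves. This gives $\mathfrak R_{m,n}(\widetilde{\mathcal F})\gtrsim\omega^2(R+\varepsilon s)N^{-1/2}$.

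The larger of the two lower bounds is the claim. ∎

# E LIMITATIONS

The logarithmic factors are not optimized, and those in Theorem 4.1 involve $n$. The two theorems therefore match up to powers of $\log N$ when $n$ is polynomial in $N$. For $r<2$ we prove only the upper bound.

Sharpness is meant in the worst case over graphs, dimensions and widths, with $R$ within logarithmic factors of $\varepsilon s$. Smaller attack radii or special graphs may allow better bounds. Theorem 4.3 concerns the TRC and does not rule out faster rates for a particular learning algorithm. We treat binary classification with bias-free ReLU layers.
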